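\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\noindent A SHORT PROOF OF THE RANK THEOREM FOR THE DISCRETE CONVOLUTION STATISTIC
\vskip 3mm

\noindent Claude. Autonomous unpublished manuscript
\vskip 5mm

\noindent ABSTRACT

The convolution statistic of Prevedello and Duffy tests hypotheses about sums of independent discrete random variables observed with unequal sample sizes. The degrees of freedom of its limiting $\chi^2$ distribution are given by their main theorem, which describes the kernel and rank of a covariance matrix through a greatest common divisor of probability generating functions. Here that theorem is proved in full from the formula for a variance, B\'ezout's identity and division with remainder. One argument covers both the goodness-of-fit and the equality in distribution tests, with no induction on the number of summands and no Sylvester matrices. It also shows that the rank is the degree of the least common multiple of the generating functions, and recovers the known lower bound for distributions whose support has gaps.
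\vskip 4mm

\noindent 1. INTRODUCTION

This paper concerns the number of degrees of freedom in tests of the null hypotheses
\begin{equation*}
\mathbf{H}_0\colon \sum_{i=1}^{k} X_i \sim \bm z
\qquad\text{and}\qquad
\mathbf{H}_0\colon \sum_{i=1}^{k} X_i \sim \sum_{j=1}^{h} Y_j ,
\end{equation*}
where $X_1,\ldots,X_k,Y_1,\ldots,Y_h$ are independent, bounded and integer valued, $\bm z$ is a given probability mass vector (PMV), and each variable is sampled separately.

\citet{PD2020} estimate the distribution of each sum by convolving the empirical PMVs of its summands, so that no observation is discarded. The estimator is asymptotically normal with a singular covariance matrix, and a $\chi^2$ test can be built from it by the generalized Wald method \citep{Moore1977} once the rank of that matrix is known. Their Theorem 1 determines this rank, and the kernel, for both hypotheses.

The only earlier proof of that theorem known to us is the original one. It first reduces the kernel to an intersection of kernels of transposed convolution matrices. That intersection is then computed, in their Lemma 2, by induction on $k$, followed by a further argument that merges the two sums. The base case, the inductive step and the merging each require a block matrix of Sylvester type to have full rank, and each has its own degree inequality to be checked.

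The proof given here treats all the summands at once, using the fact that every generating function involved divides a single polynomial, the generating function of the sum. This fact is used twice. It makes all the variances in the quadratic form of the covariance matrix have the same center. It also allows the excess degree of every coefficient in a B\'ezout identity to be moved into the first coefficient, whose degree is then bounded automatically.

Both ingredients are classical. The variance formula is that of the linear projection of a $U$-statistic \citep{Hoeffding1948}, here with several samples. The algebraic step adapts the familiar argument that a sum of cyclic codes is generated by the greatest common divisor of their generators \citep[Chapter 4]{HuffmanPless2003}, with the generating function of the sum in place of $t^n-1$. Closely related rank formulas are known for two polynomials \citep[see][]{CurgusDijksma2014} and for several \citep{Barnett1971}, and the same linear algebra governs the differential of polynomial multiplication \citep{Chaperon2009,LinWethington2009}. We claim no novelty for the statements about polynomials; the contribution is the short route to the theorem. None of the results just cited is assumed.

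In Section 2 we define the covariance matrices and put them in a common form. In Section 3 we write their quadratic form as a sum of squares, identify the span of the vectors that appear in it (Lemma \ref{lem:span}), and obtain the theorem of Prevedello and Duffy (Theorem \ref{thm:rank}) with two consequences (Corollaries \ref{cor:lcm} and \ref{cor:gaps}). Section 4 discusses the role of the hypotheses. The proofs of the numbered statements are in the Appendix.
\vskip 3mm

\noindent 2. COVARIANCE OF THE CONVOLUTION STATISTIC

We identify a vector $\bm f=(f_0,\ldots,f_a)$ with the polynomial $\bm f(t)=\sum_u f_ut^u$. Thus $\mathbb{R}^{a+1}$ is the space of real polynomials of degree at most $a$, a PMV is its own generating function, and convolution is multiplication, written by juxtaposition. A dot denotes the scalar product of coefficient vectors, and a prime denotes transposition. For $r\geq1$, let $\Delta^r$ be the set of PMVs on $\{0,\ldots,r\}$ whose first and last entries are positive, and $\Delta^r_{\mathrm{Int}}$ the set of those whose entries are all positive.

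Let $k\geq2$ and $h\geq1$. Suppose that $X_i\sim\bm x_i\in\Delta^{r_i}$ and $Y_j\sim\bm y_j\in\Delta^{r_{k+j}}$, where $s=\sum_{i=1}^k r_i=\sum_{j=1}^h r_{k+j}$. Put
\begin{equation*}
\bm z=\bm x_1\cdots\bm x_k,\qquad
\bm x_{(i)}=\prod_{l\neq i}\bm x_l,\qquad
\bm y_{(j)}=\prod_{l\neq j}\bm y_l,
\end{equation*}
an empty product being $1$. The hypothesis of equality in distribution then reads
\begin{equation}\label{h0}
\mathbf{H}_0\colon\ \bm x_1\cdots\bm x_k=\bm y_1\cdots\bm y_h .
\end{equation}

For a nonzero polynomial $\bm q$ of degree $d\leq s$, let $\bm T(\bm q)$ be the matrix of multiplication by $\bm q$ from $\mathbb{R}^{s-d+1}$ to $\mathbb{R}^{s+1}$. Its columns $\bm q,t\bm q,\ldots,t^{s-d}\bm q$ form a basis of the multiples of $\bm q$ in $\mathbb{R}^{s+1}$. Hence $\Ker(\bm T(\bm q)')$ is the orthogonal complement of these multiples, and has dimension $d$. For a PMV $\bm p$, let $\bm\Sigma(\bm p)=\operatorname{diag}(\bm p)-\bm p\,\bm p'$ be the matrix with entries $p_u\delta_{u,l}-p_up_l$. Given positive constants $c_1,\ldots,c_{k+h}$, the matrices to be studied are
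\begin{equation*}
\bm\Psi=\sum_{i=1}^k c_i\,\bm T(\bm x_{(i)})\bm\Sigma(\bm x_i)\bm T(\bm x_{(i)})',
\qquad
\bm\Xi=\sum_{j=1}^h c_{k+j}\,\bm T(\bm y_{(j)})\bm\Sigma(\bm y_j)\bm T(\bm y_{(j)})'.
\end{equation*}

Their statistical meaning, which our proofs do not use, is as follows \citep[Proposition 2]{PD2020}. Let hats denote empirical PMVs from independent samples of sizes $n_1,\ldots,n_{k+h}$, and suppose that $m=\min_i n_i\to\infty$ with $m/n_i\to c_i$. Then $\sqrt m\,(\hat{\bm x}_1\cdots\hat{\bm x}_k-\bm z)$ has a centered normal limit with covariance $\bm\Psi$. Under \eqref{h0}, $\sqrt m\,(\hat{\bm x}_1\cdots\hat{\bm x}_k-\hat{\bm y}_1\cdots\hat{\bm y}_h)$ has one with covariance $\bm\Psi+\bm\Xi$.

The ranks will be expressed through
\begin{equation*}
\bm g_k=\gcd(\bm x_{(1)},\ldots,\bm x_{(k)}),\qquad
\tilde{\bm g}=\gcd(\bm x_{(1)},\ldots,\bm x_{(k)},\bm y_{(1)},\ldots,\bm y_{(h)}),
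\end{equation*}
whose normalization is immaterial. To handle the two tests together, we use the following notation.
\begin{itemize}
\item For goodness-of-fit, $\bm M=\bm\Psi$, $\bm g=\bm g_k$, and $\bm p_1,\ldots,\bm p_N$ is the list $\bm x_1,\ldots,\bm x_k$.
\item For equality in distribution, \eqref{h0} is assumed, $\bm M=\bm\Psi+\bm\Xi$, $\bm g=\tilde{\bm g}$, and $\bm p_1,\ldots,\bm p_N$ is the list $\bm x_1,\ldots,\bm x_k,\bm y_1,\ldots,\bm y_h$.
\end{itemize}
In both cases $\bm p_i$ has degree $r_i$ and divides $\bm z$. With $\bm q_i=\bm z/\bm p_i$, we have
\begin{equation}\label{common}
\bm M=\sum_{i=1}^N c_i\,\bm T(\bm q_i)\bm\Sigma(\bm p_i)\bm T(\bm q_i)',
\qquad
\bm g=\gcd(\bm q_1,\ldots,\bm q_N).
\end{equation}
\vskip 3mm

\noindent 3. DETERMINING THE KERNEL AND THE RANK

For a PMV $\bm p$, the number $\bm a'\bm\Sigma(\bm p)\bm a=\sum_u p_u(a_u-\bm p\cdot\bm a)^2$ is the variance of the entries of $\bm a$ under $\bm p$. Given $\bm v\in\mathbb{R}^{s+1}$, the entries of $\bm T(\bm q_i)'\bm v$ are $\bm v\cdot(t^u\bm q_i)$ for $u=0,\ldots,r_i$. Their mean under $\bm p_i$ is $\bm v\cdot(\bm p_i\bm q_i)=\bm v\cdot\bm z$, the same for every $i$. So \eqref{common} gives
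\begin{equation}\label{squares}
\bm v'\bm M\bm v=\sum_{i=1}^N\sum_{u=0}^{r_i}c_i\,p_{iu}\,\bigl(\bm v\cdot(t^u\bm q_i)-\bm v\cdot\bm z\bigr)^2 .
\end{equation}
To read off the kernel, we only need to know what the polynomials $t^u\bm q_i$ span.

\begin{lemma}[Span of the shifted cofactors]\label{lem:span}
Let $\bm p_1\bm q_1=\cdots=\bm p_N\bm q_N$ be factorizations of a nonzero polynomial of degree $s$, with $\deg\bm p_i=r_i$, and let $\bm g=\gcd(\bm q_1,\ldots,\bm q_N)$. Then the polynomials $t^u\bm q_i$, for $1\leq i\leq N$ and $0\leq u\leq r_i$, span the space of multiples of $\bm g$ of degree at most $s$.
\end{lemma}

Identity \eqref{squares} and Lemma \ref{lem:span} give the main result, in which $\langle\bm 1_s\rangle$ is the line spanned by the all-ones vector of $\mathbb{R}^{s+1}$.

\begin{theorem}[Kernel and rank; {\citealp[Theorem 1]{PD2020}}]\label{thm:rank}
If $\bm x_i\in\Delta^{r_i}_{\mathrm{Int}}$ for $i=1,\ldots,k$, then
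\begin{equation*}
\Ker(\bm\Psi)=\langle\bm 1_s\rangle\oplus\Ker(\bm T(\bm g_k)'),
\qquad
\rk(\bm\Psi)=s-\deg\bm g_k .
\end{equation*}
If also $\bm y_j\in\Delta^{r_{k+j}}_{\mathrm{Int}}$ for $j=1,\ldots,h$ and \eqref{h0} holds, then
\begin{equation*}
\Ker(\bm\Psi+\bm\Xi)=\langle\bm 1_s\rangle\oplus\Ker(\bm T(\tilde{\bm g})'),
\qquad
\rk(\bm\Psi+\bm\Xi)=s-\deg\tilde{\bm g}.
\end{equation*}
\end{theorem}

The degrees of freedom can also be found directly from the summands, without forming the products $\bm x_{(i)}$ and $\bm y_{(j)}$.

\begin{corollary}[Rank from the least common multiple]\label{cor:lcm}
Under the respective assumptions of Theorem \ref{thm:rank},
\begin{align*}
\rk(\bm\Psi)&=\deg\lcm(\bm x_1,\ldots,\bm x_k),\\
\rk(\bm\Psi+\bm\Xi)&=\deg\lcm(\bm x_1,\ldots,\bm x_k,\bm y_1,\ldots,\bm y_h).
\end{align*}
In particular, $\rk(\bm\Psi)=s$ if and only if $\bm x_1,\ldots,\bm x_k$ are pairwise coprime, and in that case $\rk(\bm\Psi+\bm\Xi)=s$ too.
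\end{corollary}

The last assertion gives the coprime case of \citet[Corollary 1]{PD2020}, with coprimality understood pairwise among the $\bm x_i$. Finally, a null entry in a PMV merely removes one square from \eqref{squares}. This yields the lower bound of \citet[Corollary 2]{PD2020}, along with an exact expression.

\begin{corollary}[Rank for supports with gaps]\label{cor:gaps}
In either case of \eqref{common}, let $\bm p_i\in\Delta^{r_i}$ for all $i$, and let $\ell$ be the total number of null entries of $\bm p_1,\ldots,\bm p_N$. Then
\begin{equation*}
\rk(\bm M)=\dim\operatorname{span}\{t^u\bm q_i\colon p_{iu}>0\}-1,
\end{equation*}
and consequently $s-\deg\bm g-\ell\leq\rk(\bm M)\leq s-\deg\bm g$.
\end{corollary}
\vskip 3mm

\noindent 4. DISCUSSION

The whole proof of Theorem \ref{thm:rank} consists of identity \eqref{squares} and the first two arguments of the Appendix. The two tests differ only in the list of divisors of $\bm z$ to which it is applied, and repeated or complex roots need no separate treatment.

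Each hypothesis has a visible role. Positivity of the $c_i$ and of the entries of the PMVs ensures that no square is missing from \eqref{squares}. The null hypothesis \eqref{h0} makes every $\bm y_j$ a divisor of $\bm z$ with cofactor $\bm y_{(j)}$. The original theorem also assumes \eqref{h0}, through its reference to their Proposition 2, and this assumption cannot be dropped. Indeed, take $k=h=3$, every $\bm x_i=(1+t)/2$ and every $\bm y_j=(1+2t)/3$. Then $s-\deg\tilde{\bm g}=3$, but $\bm\Psi$ and $\bm\Xi$ each have rank one, so their sum has rank at most two.

For supports with gaps, Corollary \ref{cor:gaps} reduces the rank to that of an explicit family of polynomials which does not involve the sampling ratios. We do not give a closed formula in that case.

\vskip 5mm
\noindent APPENDIX

\begin{proof}[Proof of Lemma \ref{lem:span}]
Each $t^u\bm q_i$ is a multiple of $\bm g$ of degree at most $s$. Conversely, let $\bm f$ be any such multiple. By B\'ezout's identity, $\bm f=\sum_i\bm a_i\bm q_i$ for some polynomials $\bm a_i$. For $i\geq2$, divide with remainder to get $\bm a_i=\bm d_i\bm p_i+\bm b_i$ with $\deg\bm b_i<r_i$. Since $\bm p_i\bm q_i=\bm p_1\bm q_1$,
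\begin{equation*}
\bm f=\sum_{i=1}^N\bm b_i\bm q_i,
\qquad\text{where}\quad
\bm b_1=\bm a_1+\bm p_1\sum_{i\geq2}\bm d_i .
\end{equation*}
Both $\bm f$ and the terms with $i\geq2$ have degree at most $s$, hence so does $\bm b_1\bm q_1$. Thus $\deg\bm b_i\leq r_i$ for every $i$, including $i=1$, and $\bm f$ lies in the stated span.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
We use the notation of \eqref{common}. Since $\bm z$ and all the $t^u\bm q_i$ are PMVs, each has scalar product $1$ with $\bm 1_s$. So $\mathbb{R}^{s+1}=\langle\bm 1_s\rangle\oplus\bm z^\perp$, and \eqref{squares} vanishes at $\bm v=\bm 1_s$. By \eqref{squares} the symmetric matrix $\bm M$ is positive semidefinite, so its kernel is the zero set of \eqref{squares}. Therefore
\begin{equation*}
\Ker(\bm M)=\langle\bm 1_s\rangle\oplus\bigl(\Ker(\bm M)\cap\bm z^\perp\bigr).
\end{equation*}
As all the weights $c_ip_{iu}$ are positive, the second summand consists of the vectors orthogonal to $\bm z$ and to every $t^u\bm q_i$. By Lemma \ref{lem:span}, and because $\bm z$ is itself a multiple of $\bm g$, these are the vectors orthogonal to all multiples of $\bm g$ in $\mathbb{R}^{s+1}$. That space is $\Ker(\bm T(\bm g)')$, of dimension $\deg\bm g$. Hence $\rk(\bm M)=(s+1)-(1+\deg\bm g)=s-\deg\bm g$.
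\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lcm}]
A divisor $\bm d$ of $\bm z$ divides every $\bm q_i=\bm z/\bm p_i$ if and only if $\bm z/\bm d$ is a multiple of every $\bm p_i$. So $\bm z/\bm g=\lcm(\bm p_1,\ldots,\bm p_N)$ up to a constant factor, and this polynomial has degree $s-\deg\bm g=\rk(\bm M)$. The least common multiple of the $\bm x_i$ has the same degree as their product exactly when they are pairwise coprime. The last assertion follows because the two formulas give $\rk(\bm\Psi)\leq\rk(\bm\Psi+\bm\Xi)\leq s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gaps}]
By \eqref{squares}, the image $\Img(\bm M)=\Ker(\bm M)^\perp$ is spanned by the differences $t^u\bm q_i-\bm z$ with $p_{iu}>0$. These vanish at $t=1$, whereas $\bm z(1)=1$. The space $U=\operatorname{span}\{t^u\bm q_i\colon p_{iu}>0\}$ contains $\bm z=\sum_u p_{1u}t^u\bm q_1$, so $U=\Img(\bm M)\oplus\langle\bm z\rangle$ and $\rk(\bm M)=\dim U-1$. By Lemma \ref{lem:span}, the generators of $U$ are obtained by deleting $\ell$ members from a family that spans a space of dimension $s-\deg\bm g+1$. This gives both bounds.
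\end{proof}

\end{document}
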